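\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{cond}{Condition}[section]
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}
\newcommand{\TV}{{\sf TV}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\dist}{\operatorname{dist}}

\title{Adaptation to Unknown Contamination in Convex Models:\\ A Two-Point Principle and Its Consequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that observations are drawn from $(1-\epsilon)P+\epsilon G$ with an arbitrary $G$. Liu and Gao showed that a density estimator can adapt to $\epsilon$ or to smoothness, but not to both. We determine when such a conflict occurs. Let $P$ range over a convex dominated model, let the loss be a seminorm of an affine parameter, and let $R(P,\epsilon)$ be a high-probability error bound that is nondecreasing in $\epsilon$ and Lipschitz in $P$, as oracle inequalities are. We prove that $R$ can be attained without knowing $\epsilon$ if and only if it can be attained for each known $\epsilon$ and satisfies a two-point inequality. The equivalence holds up to constant factors in the error, the sample size, the proportion and the failure probability, provided that the latter is at most $1/\log_2 n$ and proportions below $1/n$ are rounded up.

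The principle has two consequences. First, consider regression with a known design, a bounded regression function and a regular response model. In every $L_p$ norm, and more generally in every lattice norm, \emph{every} Lipschitz bound attainable with known $\epsilon$ remains attainable with unknown $\epsilon$, up to the same constants and an additive term of order $\epsilon$. Second, for H\"older densities on $[0,1]^d$ under the supremum loss, we characterize all rates attainable with probability $1-2/n$ when both smoothness and $\epsilon$ are unknown. If some marginals, the largest of dimension $k<d$, are known to be uniform, then a rate polynomial in $n$ with the optimal contamination term $\epsilon^{\beta/(\beta+d)}$ is attainable over $\beta\in[\beta_-,\beta_+]$ exactly when $\beta_+/\beta_-\le d/(d-k)$. The sampling term then has effective dimension $2d-k$.
\end{abstract}

\section{Introduction}

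A statistician who expects outliers rarely knows how many there are. In Huber's model \cite{huber}, the data are
\begin{equation}\label{eq:model}
X_1,\dots,X_n\sim(1-\epsilon)P+\epsilon G,
\end{equation}
where $P$ is the distribution of interest and $G$ is arbitrary. In most nonparametric problems the regularity of $P$ is unknown too. This paper asks when a single procedure can cope with both unknowns.

Either one alone is well understood. Lepski's method \cite{lepski} handles unknown regularity. An unknown $\epsilon$ can be removed at constant cost from any guarantee that depends on $\epsilon$ only \cite{jain,ma}. The combination is different. Liu and Gao \cite{liugao} studied pointwise estimation of a $\beta$-H\"older density, for which the minimax error in dimension $d$ is
\begin{equation}\label{eq:minimax}
n^{-\frac{\beta}{2\beta+d}}\vee\epsilon^{\frac{\beta}{\beta+d}}.
\end{equation}
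For $d=1$, they showed that this rate is attainable up to a logarithm when one of $\epsilon$ and $\beta$ is given, and that no rate of the form $n^{-r_1(\beta)}\vee\epsilon^{r_2(\beta)}$ is attainable over all small $\beta$ when neither is. Zhang and Ren \cite{zhangren} found a similar conflict under $L_p$ losses. Jain, Orlitsky and Ravindrakumar \cite{jain} found one for a mean with unknown variance, and pointed out that their general reduction does not extend to two parameters. These examples do not say which problems have the conflict, or what can be achieved when it is present.

We answer both questions for convex models. A guarantee that adapts to the regularity of $P$ is an error bound $R(P,\epsilon)$ that depends on $P$. A typical example is the oracle inequality
\begin{equation}\label{eq:oracle}
R(P,\epsilon)=\inf_{j}\left\{A\cdot\dist(P,\cP_j)+r_j(\epsilon)\right\},
\end{equation}
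with arbitrary submodels $\cP_j$. One obstruction to attaining $R$ without knowing $\epsilon$ is immediate. Write $\ell$ for the loss. If an $\epsilon$-contamination of $P$ cannot be told apart from an $\epsilon'$-contamination of $P'$, then we need
\begin{equation}\label{eq:T}
\ell(P,P')\le R(P,\epsilon)+R(P',\epsilon').
\end{equation}
Our main theorem says that \emph{this is the only obstruction}. In a convex dominated model with a seminorm loss, a bound that is Lipschitz in $P$, is attainable for each known $\epsilon$, and satisfies (\ref{eq:T}) is attained by one estimator, up to constants and a negligible floor on $\epsilon$. No entropy condition is imposed. The loss may be global, so that the minimax risks behind $R$ may be far larger than any two-point bound. Even then, the additional difficulty caused by an unknown $\epsilon$ is a two-point matter.

The principle reduces the design of adaptive estimators to a deterministic inequality, and we solve that inequality in two settings. In regression with a known design, we find that (\ref{eq:T}) is automatic after a term of order $\epsilon$ is added to $R$. This holds for all Lipschitz bounds and all lattice norms, when the regression function is bounded and the response model is regular. Joint adaptation in such a regression problem is therefore no harder than adaptation with $\epsilon$ given, whatever the structure of the regression function. For H\"older densities under the supremum loss, we obtain the entire set of attainable rates. In the problem of \cite{liugao}, posed on a cube with $\beta\ge\beta_-$, the best power law turns out to be $(\log n/n)^{\beta/(2\beta+d)}\vee\epsilon^{\beta_-/(\beta_-+d)}$. If a marginal of dimension $k$ is known to be uniform, as for a copula, a new regime appears. The rate
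\begin{equation}\label{eq:window}
\left(\frac{\log n}{n}\right)^{\frac{\beta}{2\beta+2d-k}}\vee\epsilon^{\frac{\beta}{\beta+d}}
\end{equation}
is attainable over the window $\beta_-\le\beta\le\beta_-d/(d-k)$ and over no longer one.

Two-point characterizations have a long history for linear functionals, in minimax estimation \cite{donoho,juditsky} and in adaptation \cite{cailow}. For the model (\ref{eq:model}), Chen, Gao and Ren \cite{cgr16,cgr18} introduced a lower bound based on the total variation modulus, and built estimators from tests that adapt to $\epsilon$ under the total variation loss. Rates for contaminated nonparametric regression over a given class are studied in \cite{gao,zhaowan,lineykov}, and a robust substitute for cross-validation is proposed in \cite{kwon}. Filtering outliers against a known covariate distribution is an established tool in learning theory; see \cite{klivans} and its references. The cost of an unknown $\epsilon$ for confidence sets, which is a different question, is studied in \cite{luogao,dgkl}. Our estimator is assembled from classical parts: tests between convex sets \cite{lecam,birge84}, Birg\'e's way of scoring a candidate by the tests that it loses \cite{birge06}, and a selection rule of Goldenshluger--Lepski type \cite{gl}. The new step is to let the tests supply the error bars that the selection rule needs, by running them between neighborhoods of unequal contamination at a critical radius.

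Section \ref{sec:principle} presents the principle. Regression is treated in Section \ref{sec:reg} and density estimation in Section \ref{sec:den}. Section \ref{sec:disc} gives examples in which the conclusions fail once an assumption is removed. The proofs are collected in Section \ref{sec:proofs}.

We end with notation. We write $a\vee b$ and $a\wedge b$ for the maximum and the minimum, $a_+=a\vee0$, and $[d]=\{1,\dots,d\}$. The relation $a\lesssim b$ means $a\le Cb$, where $C$ is free of $n$ and $\epsilon$, and $a\asymp b$ means that both $a\lesssim b$ and $b\lesssim a$ hold. The squared Hellinger distance is $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$, so that $\TV\le H$. We abbreviate $\int\phi\,dP$ to $P\phi$, and put $\lambda_n=\log n/n$. A maximum over an empty set is $0$, and a proportion larger than $1$ is read as $1$. Estimators may be randomized. Choices that depend on preliminary estimators are understood to be measurable. This is automatic if those estimators take countably many values, which can be arranged at an arbitrarily small additive cost when their ranges are separable.

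\section{Adaptation Theory for Convex Models}\label{sec:principle}

\subsection{Results and Implications}

Let $\cP$ be a convex set of distributions dominated by a $\sigma$-finite measure $\nu$. Let $\theta$ be an affine map from $\cP$ to a seminormed space, and define the loss by $\ell(P,Q)=\|\theta(P)-\theta(Q)\|$. Estimators take values in $\cP$. An estimator of $\theta(P)$ with other values can be replaced by a nearly closest point of $\theta(\cP)$, which essentially doubles its error at worst. The contamination neighborhood of $P$ is
$$\cM(\epsilon,P)=\{(1-\epsilon)P+\epsilon G: G\text{ is an arbitrary distribution}\}.$$
It increases with $\epsilon$. We do not assume that $G$ has a density.

\begin{definition}
A \emph{bound} is a function $R:\cP\times[0,1]\to[0,\infty)$ that is nondecreasing in its second argument. It is \emph{$A$-stable} if $|R(P,\epsilon)-R(Q,\epsilon)|\le A\,\ell(P,Q)$ for all $P,Q,\epsilon$. It is \emph{$(n,\delta)$-attainable} if, for each $\epsilon$, some estimator $\wh P$ based on $n$ observations satisfies
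\begin{equation}\label{eq:attain}
M^n\big(\ell(\wh P,P)>R(P,\epsilon)\big)\le\delta\qquad\text{for all }P\in\cP\text{ and }M\in\cM(\epsilon,P).
\end{equation}
It is \emph{$(n,\delta)$-adaptive} if one estimator satisfies (\ref{eq:attain}) for all $\epsilon$.
\end{definition}

Every bound of the form (\ref{eq:oracle}) with nondecreasing $r_j$ is $A$-stable. The submodels in it need not be convex or nested.

\begin{definition}
The pairs $(P,\epsilon)$ and $(P',\epsilon')$ are \emph{$\lambda$-confusable} if $H^2(M,M')\le\lambda$ for some $M\in\cM(\epsilon,P)$ and $M'\in\cM(\epsilon',P')$. A bound satisfies the \emph{two-point condition at level $\lambda$} if (\ref{eq:T}) holds for all $\lambda$-confusable pairs.
\end{definition}

\begin{thm}\label{thm:main}
In the setting above, let $e^{-n}\le\delta\le1/32$ and $\lambda=\frac{\log(1/\delta)}{4n}$.
\begin{enumerate}
\item If $R$ is $(n,\delta)$-adaptive, then it is $(n,\delta)$-attainable and satisfies the two-point condition at level $\lambda$.
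\item Conversely, suppose that $R$ is $A$-stable, is $(n,\delta)$-attainable, and satisfies the two-point condition at level $\lambda$. Then, for any integer $1\le J\le1/\delta$, the bound
$$21(A+1)\,R\big(P,\,2\epsilon\vee2^{-J}\big)$$
is $(65n,2\delta)$-adaptive.
\end{enumerate}
\end{thm}

The constants do not depend on the model, its dimension or the loss. When $\delta\le1/\lceil\log_2n\rceil$, we can take $2^{-J}\le1/n$, so the floor on $\epsilon$ amounts to at most one expected outlier. When $\delta$ is polynomially small, the floor can be made exponentially small.

If $R$ does not depend on $P$, attainability at the proportion $\epsilon\vee\epsilon'$ already implies the two-point condition for $2R$, by Lemma \ref{lem:twopoint} below. This is the situation of \cite{jain}, where convexity is not needed. When $R$ depends on $P$, the condition is a real restriction, and the impossibility theorem of \cite{liugao} exhibits pairs that violate it. Theorem \ref{thm:main} applies to every stable enlargement of such a bound as well. It therefore describes all the compromises that remain available.

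\subsection{Upper Bounds}

Let $\epsilon_j=2^{j-J}$ for $j=0,\dots,J$, and let $\wh P_j$ be an estimator tuned to the proportion $\epsilon_j$. Call $j^*$ the smallest index with $\epsilon_{j^*}\ge\epsilon$. For $j<j^*$, the candidate $\wh P_j$ may have fitted the outliers. For $j>j^*$, its error is at most $R(P,\epsilon_j)$, but this number is unknown. One might replace it by $R(\wh P_j,\epsilon_j)$. That can fail badly: a cautious estimator may discard a true feature of $P$ and return a very regular answer with a small value of $R$. The purpose of the following tests is to detect this failure.

\begin{lemma}\label{lem:test}
Let $\mathcal B,\mathcal B'\subset\cP$ be convex. Suppose that no pairs $(Q,\eta)$ and $(Q',\eta')$ with $Q\in\mathcal B$ and $Q'\in\mathcal B'$ are $\lambda$-confusable, for given $\eta$ and $\eta'$. Then there is a test of $\bigcup_{Q\in\mathcal B}\cM(\eta,Q)$ against $\bigcup_{Q'\in\mathcal B'}\cM(\eta',Q')$, based on $N$ observations, whose two error probabilities are at most $e^{-N\lambda/8}$.
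\end{lemma}

This is a version of the theorem of Le Cam and Birg\'e \cite{lecam,birge84}. We include a proof because the neighborhoods are not dominated.

Let $\mathcal B_j(t)=\{Q\in\cP:\ell(Q,\wh P_j)\le t\}$, which is convex. For $i>j$, define the critical radius
$$t_{ij}=\inf\big\{t\ge0:(Q,\epsilon_i)\text{ and }(Q',\epsilon_j)\text{ are $\lambda$-confusable for some }Q\in\mathcal B_i(t),\ Q'\in\mathcal B_j(t)\big\}.$$
It is at most $\ell(\wh P_i,\wh P_j)$. Whenever $t_{ij}>0$, apply Lemma \ref{lem:test} to $\mathcal B_i(t_{ij}/2)$ and $\mathcal B_j(t_{ij}/2)$, with proportions $\epsilon_i$ and $\epsilon_j$, on $N$ fresh observations. Set
$$D_i=\max\{t_{ij}:j<i,\ t_{ij}>0,\text{ and the test rejects }i\},\qquad S_i=R(\wh P_i,\epsilon_i)+2(A+1)D_i.$$
Thus a cautious candidate pays for each test that it loses to a bolder one. The final choice is
\begin{equation}\label{eq:select}
\wh\jmath\in\operatorname*{argmin}_{j}\Big\{S_j+\max_{i>j}\big(\ell(\wh P_i,\wh P_j)-S_i\big)_+\Big\}.
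\end{equation}

\begin{thm}\label{thm:upper}
Let $R$ be $A$-stable and satisfy the two-point condition at some level $\lambda>0$. Suppose that $N\ge8\log(J/\delta)/\lambda$ observations are drawn from a law in $\cM(\epsilon,P)$. Let $\wh P_0,\dots,\wh P_J$ be independent of these observations, with $\mathbb P\big(\ell(\wh P_j,P)>R(P,\epsilon_j)\big)\le\delta$ whenever $\epsilon_j\ge\epsilon$. Then, with probability at least $1-2\delta$,
$$\ell(\wh P_{\wh\jmath},P)\le21(A+1)\,R\big(P,2\epsilon\vee2^{-J}\big).$$
\end{thm}

The candidates are used as black boxes. They may even come from a different experiment, and we use this freedom in Section \ref{sec:reg}.

\subsection{Lower Bounds}

Necessity is Le Cam's two-point argument, which needs no assumption on the model. The second statement below is the observation behind the lower bound of \cite{cgr18}.

\begin{lemma}\label{lem:twopoint}
Let $n,\delta,\lambda$ be as in Theorem \ref{thm:main}, and let $(P,\epsilon)$ and $(P',\epsilon')$ be $\lambda$-confusable. Suppose that an estimator based on $n$ observations has, with probability at least $1-\delta$, error at most $r$ under every law in $\cM(\epsilon,P)$ and error at most $r'$ under every law in $\cM(\epsilon',P')$. Then $\ell(P,P')\le r+r'$.

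Moreover, if $\TV(P,Q)\le\eta$ and $H^2(Q,P')\le\lambda'$, then $(P,\eta)$ and $(P',\eta)$ are $\lambda'$-confusable.
\end{lemma}

To verify the two-point condition, we need to know what confusable pairs look like.

\begin{lemma}\label{lem:foot}
Let $(P,\epsilon)$ and $(P',\epsilon')$ be $\lambda$-confusable, with $\nu$-densities $p\le2$ and $p'$. Then there are $v,w\ge0$ such that
$$p-p'\le2\epsilon+v+w,\qquad\|v\|_{L_1(\nu)}\le\epsilon',\qquad\|w\|_{L_2(\nu)}\le3\sqrt\lambda.$$
\end{lemma}

The two proportions play different roles here. Outliers can pile mass anywhere, but they can lower a density only by the factor $1-\epsilon$. Hence, however large $\epsilon$ is compared with $\epsilon'$, it accounts only for a uniformly small part of $(p-p')_+$. If the model forces each peak of $p'-p$ to come with a trough, then the peaks are controlled too. Both of our applications rest on this remark.

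\section{Results for Regression with a Known Design}\label{sec:reg}

A clean observation is now a pair $(X,Y)$. The covariate $X$ has a known distribution $\mu$ on an arbitrary space. Given $X=x$, the law of $Y$ belongs to a set $\mathcal Q_{f(x)}$, where $f$ is an unknown measurable function with values in $[-1,1]$. The contamination $G$ is an arbitrary distribution of the pair, so outliers can be placed at any covariate values.

\begin{cond}\label{cond}
There is a constant $\kappa\ge1$ with the following properties.
\begin{enumerate}
\item There are a statistic $s$ with values in $[-1,1]$ and a function $q$ such that $Qs=q(a)$ for all $Q\in\mathcal Q_a$, and $\kappa^{-1}|a-a'|\le|q(a)-q(a')|\le\kappa|a-a'|$ for $a,a'\in[-1,1]$.
\item There is a measurable family $Q_a\in\mathcal Q_a$ with $H(Q_a,Q_{a'})\le\kappa|a-a'|$.
\end{enumerate}
\end{cond}

The condition holds for Gaussian noise of known variance, with $s(y)=\operatorname{sign}(y)$, and for logistic and Poisson regression. It also holds when $\mathcal Q_a$ is the set of all laws on $[-2,2]$ with mean $a$. In that case, take $s(y)=y/2$, truncated outside $[-2,2]$, and let $Q_a$ put mass $\frac12\pm\frac a4$ at $\pm2$.

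The loss is $\|\wh f-f\|$, where $\|\cdot\|$ is any \emph{lattice norm} on $L_\infty(\mu)$. By this we mean a norm with $\|1\|\le1$ such that $|u|\le|u'|$ implies $\|u\|\le\|u'\|$. All $L_p(\mu)$ norms with $1\le p\le\infty$ qualify, and so do normalized weighted and Orlicz norms. Bounds $R(f,\epsilon)$ and their stability are defined as before, and (\ref{eq:attain}) is required for every clean law with regression function $f$.

\begin{thm}\label{thm:reg}
Assume Condition \ref{cond}, and let $e^{-n}\le\delta\le1/32$ and $1\le J\le1/\delta$. There is an integer $C$ depending only on $\kappa$ such that the following holds for every design and every lattice norm. If $R$ is $A$-stable and $(n,\delta)$-attainable, then
$$C(A+1)^2\big\{R(f,C\bar\epsilon)+\bar\epsilon\big\},\qquad\bar\epsilon=\epsilon\vee2^{-J},$$
is $(Cn,2\delta)$-adaptive.
\end{thm}

No two-point condition appears in the statement. Any oracle inequality proved with $\epsilon$ given, whether it expresses smoothness, sparsity, a shape constraint or a compositional structure, carries over to unknown $\epsilon$. The additive term is of the same order as the effect of contamination on a one-dimensional parameter. As an illustration, we record an oracle inequality for series estimators.

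\begin{cor}\label{cor:series}
Let $\mathcal Q_a$ be the set of laws on $[-2,2]$ with mean $a$. Let $V_1\subset\dots\subset V_K$, with $K\le n$, be nonzero finite-dimensional subspaces of $L_\infty(\mu)$, and let $\Lambda_j=\sup\{\|g\|_\infty:g\in V_j,\|g\|_2=1\}$. For $n$ larger than an absolute constant, one estimator based on $n$ observations satisfies, for all $f$, $\epsilon$ and $G$, with probability at least $1-2/n$,
$$\|\wh f-f\|_2\lesssim\min_{j}\left\{\dist_2(f,V_j)+\sqrt{\frac{\dim V_j+\log n}{n}}+\Lambda_j(\epsilon+\lambda_n)\right\}.$$
\end{cor}

\section{Results for Density Estimation}\label{sec:den}

\subsection{All Attainable Rates}

Let $\mathcal I$ be a nonempty family of proper subsets of $[d]$, and put
$$k=\max_{I\in\mathcal I}|I|,\qquad m=d-k\ge1.$$
Let $\cP$ be the set of densities $p\le2$ on $[0,1]^d$ whose marginal on the coordinates $I$ is uniform for each $I\in\mathcal I$. The choice $\mathcal I=\{\emptyset\}$ imposes nothing, and gives the problem of \cite{liugao} on the cube. The family of singletons gives copula densities. The choice $\mathcal I=\{[k]\}$ gives conditional densities with a uniform design.

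Fix $0<\beta_-<\beta_+$ and $L_0>0$. For $\beta\in[\beta_-,\beta_+]$, let $\Sigma(\beta,L_0)$ consist of the functions that, on every axis-parallel cube of side $h$ in $[0,1]^d$, are uniformly within $L_0h^\beta$ of a polynomial of degree at most $\lceil\beta_+\rceil$. This version of the H\"older ball has the convenience of being exactly nested in $\beta$. Put $\cP_\beta=\cP\cap\Sigma(\beta,L_0)$.

A \emph{rate} is a positive function $\rho(\beta,\epsilon)$, nondecreasing in $\epsilon$, that may depend on $n$. We say that $\rho$ is \emph{achieved with constant $C$} if one estimator satisfies
\begin{equation}\label{eq:achieve}
\sup_{p\in\cP_\beta}\ \sup_{M\in\cM(\epsilon,p)}M^n\big(\|\wh p-p\|_\infty>C\rho(\beta,\epsilon)\big)\le\frac2n
\end{equation}
for all $\beta\in[\beta_-,\beta_+]$ and $\epsilon\in[0,1]$. Define
\begin{equation}\label{eq:W}
W_n(\beta,\epsilon)=\epsilon^{\frac{\beta}{\beta+d}}\wedge\left(\epsilon^{\frac{\beta}{\beta+m}}+\lambda_n^{\frac{\beta}{2\beta+d+m}}\right).
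\end{equation}

\begin{thm}\label{thm:den}
Let $n$ be larger than a constant depending on $(d,\beta_-,\beta_+,L_0)$. Consider the inequalities
\begin{align}
\rho(\beta,\epsilon)&\ge c\left(\lambda_n^{\frac{\beta}{2\beta+d}}+\epsilon^{\frac{\beta}{\beta+d}}\right)&&\text{for all }\beta,\epsilon,\label{eq:N1}\\
\rho(\beta,0)+\rho(\beta',\epsilon)&\ge c\,W_n(\beta,\epsilon)&&\text{for all }\beta<\beta'\text{ and all }\epsilon.\label{eq:N2}
\end{align}
If $\rho$ is achieved with constant $C$, then both hold with some $c>0$. If both hold with some $c>0$, then $\rho$ is achieved with some constant $C$. In each direction, the resulting constant depends only on the given one and on $(d,\beta_-,\beta_+,L_0)$. The same is true for the pointwise loss at the center of the cube.
\end{thm}

Inequality (\ref{eq:N1}) is the minimax rate at this confidence level, and it is unaffected by the known marginals. The entire cost of joint adaptation is in (\ref{eq:N2}). When $k=0$, we have $W_n(\beta,\epsilon)=\epsilon^{\beta/(\beta+d)}$, and (\ref{eq:N2}) is the obstruction found in \cite[Lemma 4.1]{liugao}. The theorem shows that there is no other one.

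The three terms of (\ref{eq:W}) have a geometric meaning. Suppose that outliers imitate a genuine bump of width $h$ and height $h^\beta$. They must supply its mass $h^{\beta+d}$, which gives the first term. They also raise the known $k$-dimensional marginal by $h^{\beta+m}$ on a cube of side $h$. This trace must be hidden, either by the dilution factor $1-\epsilon$ or by sampling noise. The first possibility requires $h^{\beta+m}\lesssim\epsilon$, and the second requires $h^{2(\beta+m)+k}\lesssim\lambda_n$.

\subsection{Power Laws and the Window of Adaptation}

We now specialize to rates of the form considered in \cite{liugao}.

\begin{cor}\label{cor:power}
Let $r_1,r_2$ be positive functions on $[\beta_-,\beta_+]$. The rate $\lambda_n^{r_1(\beta)}+\epsilon^{r_2(\beta)}$ is achieved for all large $n$, with a constant free of $n$, if and only if
\begin{enumerate}
\item $r_1(\beta)\le\frac{\beta}{2\beta+d}$ for all $\beta$;
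\item $r_2(\beta)\le\frac{\beta}{\beta+d}\wedge\frac{\beta_-}{\beta_-+m}$ for all $\beta$;
\item $r_1(\beta)\wedge r_1(\beta')\le\frac{\beta}{2\beta+d+m}$ whenever $\beta<\beta'$ and $r_2(\beta')>\frac{\beta}{\beta+d}$.
\end{enumerate}
\end{cor}

Without known marginals, the third requirement is vacuous, and there is a best power law,
$$\lambda_n^{\frac{\beta}{2\beta+d}}+\epsilon^{\frac{\beta_-}{\beta_-+d}}.$$
The bound in the proof of \cite[Theorem 5.2]{liugao} has $\beta_-$ in both terms. We see that it is needed only in the second. Letting $\beta_-\to0$ explains the impossibility theorem of that paper.

With $k\ge1$, there is no longer a best power law. The optimal exponent $r_2(\beta)=\beta/(\beta+d)$ is compatible with some positive $r_1$ exactly when
$$\frac{\beta_+}{\beta_-}\le\frac{d}{d-k}.$$
In that case the rate (\ref{eq:window}) is achieved, and no nondecreasing $r_1$ can improve its first exponent at any $\beta<\beta_+$. A bivariate copula density thus has the window $[\beta_-,2\beta_-]$, with effective dimension $3$. A conditional density with a scalar response has the window $[\beta_-,d\beta_-]$, with effective dimension $d+1$.

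\section{Discussion}\label{sec:disc}

\subsection{The Roles of Convexity and Stability}

Neither assumption can be removed from Theorem \ref{thm:main}. Fix $0<\alpha\le1/20$, and let $P_0$ be uniform on $[0,1]$. Divide $[0,1]$ into $K$ equal intervals. For $\sigma\in\{-1,1\}^K$, let $s_\sigma$ equal $\sigma_j$ on the left half of the $j$th interval and $-\sigma_j$ on its right half. Let $P_\sigma$ have density $(1-\alpha)(1+s_\sigma/2)$ on $[0,1]$ and density $\alpha$ on $(1,2]$. Take $\theta(P)=P((1,2])/\alpha$, and
$$R(P_0,\epsilon)=\mathbf 1\{\epsilon>1/10\},\qquad R(P_\sigma,\epsilon)=\mathbf 1\{\epsilon>\alpha/4\}.$$
This bound is $1$-stable. It is attainable when $n$ exceeds a large multiple of $\log(1/\delta)/\alpha$: count the observations in $(1,2]$ if $\epsilon\le\alpha/4$, and return $P_0$ otherwise. It also satisfies the two-point condition at level $0.03$. Indeed, the set $\{s_\sigma=-1\}$ has probability at least $0.45$ throughout $\cM(1/10,P_0)$, and at most $0.27$ throughout $\cM(\alpha/4,P_\sigma)$.

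However, the average of $P_\sigma^N$ over $\sigma$ is within total variation distance $N^2/K$ of the law of $N$ observations from $(1-\alpha)P_0+\alpha\,\mathrm{Unif}(1,2]$. The two laws agree unless two observations share an interval. For large $K$, every estimator therefore has error at least $1/2$, with probability at least $1/3$, at $(P_0,\alpha)$ or at some $(P_\sigma,0)$. The conclusion of the theorem fails once $2^{-J}\le\alpha/4$. This model is not convex. If we enlarge it to all densities on $[0,2]$ and set $R=1/\alpha$ at the new points, we get the same failure in a convex model with an unstable bound.

\subsection{Contamination in Total Variation}

Theorem \ref{thm:reg} depends on the additive form of (\ref{eq:model}). It fails for every $L_p$ loss with $p>1$ if the data may come from any law within total variation distance $\epsilon$ of the clean one. Take responses in $[-2,2]$, a set $B$ with $\mu(B)=\alpha$, and the functions $f_0=0$ and $f_1=\mathbf 1_B$. Define
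$$R(f,\epsilon)=\begin{cases}4\big(\|f-f_0\|_p\wedge\|f-f_1\|_p\big),&\epsilon\le\alpha/100,\\4\|f-f_0\|_p,&\epsilon>\alpha/100.\end{cases}$$
For large $n$, this stable bound is attainable. In the second case, return $f_0$. In the first, estimate the average of $f$ over $B$ to within $1/8$, and return $f_1$ if the estimate is at least $1/2$. Whichever function is returned, $f$ is at distance at least $\frac38\alpha^{1/p}$ from the other one, and the triangle inequality gives the bound. On the other hand, two clean laws with regression functions $f_0$ and $f_1$ can be within total variation distance $\alpha$. An error of $\alpha^{1/p}/2$ is then unavoidable at $(f_0,\alpha)$ or at $(f_1,0)$, whereas Theorem \ref{thm:reg} would give $O(\alpha)$ for large $J$.

Finally, our results are statistical. The radii $t_{ij}$ and the tests solve convex problems that may be infinite-dimensional, and we make no claim about computing them efficiently.

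\section{Proofs}\label{sec:proofs}

\subsection{Proofs of Lemma \ref{lem:test}, Lemma \ref{lem:twopoint} and Lemma \ref{lem:foot}}

\begin{proof}[Proof of Lemma \ref{lem:test}]
First restrict the contaminations to $G\ll\nu$. The two hypotheses are then convex sets $\mathcal A$ and $\mathcal A'$ of densities. For $\phi$ in the unit ball of $L_\infty(\nu)$, define
$$F(\phi;M,M')=M(\phi-\phi^2/2)-M'(\phi+\phi^2/2).$$
This function is affine and $L_1$-continuous in $(M,M')$. It is concave and weak$^*$ upper semicontinuous in $\phi$, because $M\phi^2=\sup_{g\in L_\infty}M(2g\phi-g^2)$. If $a$ and $a'$ are the densities of $M$ and $M'$, the choice $\phi=(a-a')/(a+a')$ gives
$$F=\frac12\int\frac{(a-a')^2}{a+a'}\,d\nu\ge\frac12H^2(M,M')\ge\frac\lambda2.$$
The unit ball is weak$^*$ compact, so Sion's minimax theorem \cite{sion} provides one $\phi$ with
$$m_1:=\inf_{M\in\mathcal A}M(\phi-\phi^2/2)\ \ge\ m_0+\frac\lambda2,\qquad m_0:=\sup_{M'\in\mathcal A'}M'(\phi+\phi^2/2).$$
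Choose a version of $\phi$ that lies everywhere between its essential infimum and its essential supremum. The maps $y\mapsto y\pm y^2/2$ are increasing on $[-1,1]$. Hence $m_0$ and $m_1$ do not change when arbitrary contaminations are allowed.

Since $e^y\le1+y+y^2$ for $|y|\le1$, we have $M'e^{\phi/2}\le e^{m_0/2}$ and $Me^{-\phi/2}\le e^{-m_1/2}$ on the two hypotheses. Compare the sample mean of $\phi$ with $m_0+\lambda/4$. By Markov's inequality, both error probabilities are at most $e^{-N\lambda/8}$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:twopoint}]
Choose $M$ and $M'$ in the two neighborhoods with $H^2(M,M')\le\lambda\le1/4$. By Le Cam's inequality \cite[Section 2.4]{tsybakov}, the two error probabilities of any test between $M^n$ and $M'^n$ add up to at least
$$\tfrac12(1-\lambda/2)^{2n}\ge\tfrac12e^{-2n\lambda}=\tfrac12\sqrt\delta>2\delta.$$
If $\ell(P,P')>r+r'$, checking whether the estimator is within $r$ of $P$ gives a test whose errors add up to at most $2\delta$. This is a contradiction.

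For the second statement, the measure $(1-\eta)(P\vee Q)$ has mass at most $(1-\eta)(1+\eta)\le1$. Any probability measure $M$ above it belongs to both $\cM(\eta,P)$ and $\cM(\eta,Q)$. Write $M=(1-\eta)Q+\eta G$ and put $M'=(1-\eta)P'+\eta G$. Convexity of $H^2$ gives $H^2(M,M')\le\lambda'$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:foot}]
Let $M\in\cM(\epsilon,P)$ and $M'=(1-\epsilon')P'+\epsilon'G'$ satisfy $H^2(M,M')\le\lambda$. Let $a,a',g'$ be the densities of the absolutely continuous parts of $M,M',G'$. Put
$$v=\epsilon'g',\qquad w=2\sqrt2\,|\sqrt a-\sqrt{a'}|,\qquad y=(1-\epsilon)p.$$
The norm bounds on $v$ and $w$ are immediate. Since $y\le a$ and $y\le2$, we have $y-a'\le2\sqrt y(\sqrt y-\sqrt{a'})_+\le w$. Also $p-y\le2\epsilon$ and $a'-p'\le v$. Add the three inequalities.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:main} and Theorem \ref{thm:upper}}

We begin with a deterministic property of the rule (\ref{eq:select}), in the spirit of \cite{gl}.

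\begin{lemma}\label{lem:select}
Let $g_j$ be finitely many points of a pseudometric space with distance $\ell$, and let $S_j\ge0$. Let $\wh\jmath$ minimize $\Gamma(j)=S_j+\max_{i>j}(\ell(g_i,g_j)-S_i)_+$.
\begin{enumerate}
\item If $j$ and $B\ge0$ satisfy $\ell(g_i,g_j)\le S_i+B$ for all $i>j$, then $\ell(g_{\wh\jmath},g_j)\le2S_j+2B$.
\item If $\ell(g_j,g)\le B_j+S_j$ for all $j$, where $B_j\ge0$ is nonincreasing, then $\ell(g_{\wh\jmath},g)\le5\min_j(B_j+S_j)$.
\end{enumerate}
\end{lemma}

\begin{proof}
In the first part, $\Gamma(\wh\jmath)\le\Gamma(j)\le S_j+B$. If $\wh\jmath>j$, then $\ell(g_{\wh\jmath},g_j)\le S_{\wh\jmath}+B\le\Gamma(\wh\jmath)+B$. If $\wh\jmath<j$, then $\ell(g_{\wh\jmath},g_j)\le S_j+\Gamma(\wh\jmath)$. For the second part, apply the first with any $j$ and $B=S_j+2B_j$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Write $j=j^*$ and $r=R(P,\epsilon_j)$, and note that $\epsilon_j\le2\epsilon\vee2^{-J}$. With probability at least $1-\delta$, we have $\ell(\wh P_j,P)\le r$. Condition on candidates for which this holds. By stability,
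\begin{equation}\label{eq:Rj}
R(\wh P_j,\epsilon_j)\le(A+1)r.
\end{equation}

At most $J$ tests involve the index $j$. If such a test has critical radius $t>2r$, then $P\in\mathcal B_j(t/2)$, and so the law of the data belongs to the hypothesis attached to $j$. By Lemma \ref{lem:test}, with conditional probability at least $1-Je^{-N\lambda/8}\ge1-\delta$, all these tests decide in favor of $j$. On this event,
\begin{equation}\label{eq:D}
D_j\le2r,\qquad t_{ij}\le D_i+2r\quad\text{for all }i>j.
\end{equation}
The first inequality holds because $j$ loses no test of radius larger than $2r$. The second holds because $i$ loses to $j$ whenever $t_{ij}>2r$.

Fix $i>j$ and $t>t_{ij}$. There are $Q\in\mathcal B_i(t)$ and $Q'\in\mathcal B_j(t)$ such that $(Q,\epsilon_i)$ and $(Q',\epsilon_j)$ are $\lambda$-confusable. The two-point condition and stability give
$$\ell(\wh P_i,\wh P_j)\le2t+R(Q,\epsilon_i)+R(Q',\epsilon_j)\le R(\wh P_i,\epsilon_i)+R(\wh P_j,\epsilon_j)+2(A+1)t.$$
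Let $t$ decrease to $t_{ij}$, and use (\ref{eq:Rj}) and (\ref{eq:D}). We obtain
$$\ell(\wh P_i,\wh P_j)\le S_i+5(A+1)r\qquad\text{for all }i>j.$$
The same two displays (\ref{eq:Rj}) and (\ref{eq:D}) show that $S_j\le5(A+1)r$. By Lemma \ref{lem:select}, $\ell(\wh P_{\wh\jmath},\wh P_j)\le20(A+1)r$. The triangle inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The first part follows from Lemma \ref{lem:twopoint}. For the second, compute the candidates from $n$ observations. They satisfy the assumption of Theorem \ref{thm:upper}, since the neighborhoods increase with the proportion. The remaining $N=64n$ observations suffice, because $8\log(J/\delta)/\lambda\le16\log(1/\delta)/\lambda=64n$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:reg} and Corollary \ref{cor:series}}

\begin{proof}[Proof of Theorem \ref{thm:reg}]
The regression model need not be convex, so we run the tests in a reduced experiment. From each fresh observation, generate $Z\in\{-1,1\}$ with conditional mean $s(Y)/2$, and keep only $(X,Z)$. An $\epsilon$-contaminated sample remains $\epsilon$-contaminated. With respect to $\nu=\mu\otimes\mathrm{Unif}\{-1,1\}$, a clean pair has density
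$$p_f(x,z)=1+z\,q(f(x))/2\le2.$$
The range of $q$ is an interval, so $\{p_f\}$ is convex. Equip it with the loss $\ell(p_f,p_{f'})=\|q(f)-q(f')\|$. This is a norm of an affine parameter, and the lattice property gives
\begin{equation}\label{eq:equiv}
\kappa^{-1}\|f-f'\|\le\ell(p_f,p_{f'})\le\kappa\|f-f'\|.
\end{equation}

Put $\lambda=\log(1/\delta)/(576\kappa^4n)$, and suppose that $(p_f,\epsilon)$ and $(p_{f'},\epsilon')$ are $\lambda$-confusable with $\epsilon'\le\epsilon$. The key identity is
$$\tfrac12|q(f(x))-q(f'(x))|=\max_{z=\pm1}\big(p_f-p_{f'}\big)(x,z).$$
Apply Lemma \ref{lem:foot} to the right side, and sum its functions $v$ and $w$ over $z$. This gives
$$|f-f'|\le V+W+4\kappa\epsilon,\qquad\|V\|_{L_1(\mu)}\le4\kappa\epsilon',\qquad\|W\|_{L_2(\mu)}\le12\kappa\sqrt\lambda,$$
with $V,W\ge0$. Split $f'-f=u_1+u_2+u_3$ pointwise in proportion to the three terms on the right. Then $|u_1|\le V$, $|u_2|\le W$ and $|u_3|\le4\kappa\epsilon$. The functions $f_1=f+u_1$ and $f_2=f_1+u_2$ lie between $f$ and $f'$, so they take values in $[-1,1]$.

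Return to the original experiment, and let $P_g$ be the law of $(X,Y)$ when $Y$ given $X=x$ has law $Q_{g(x)}$. By Condition \ref{cond},
$$\TV(P_f,P_{f_1})\le4\kappa^2\epsilon'=:\eta,\qquad H^2(P_{f_1},P_{f_2})\le144\kappa^4\lambda=\frac{\log(1/\delta)}{4n}.$$
Apply both parts of Lemma \ref{lem:twopoint}, using the estimator that attains $R$ at the \emph{known} proportion $\eta$. We get $\|f-f_2\|\le R(f,\eta)+R(f_2,\eta)$. Since $\|f_2-f'\|\le4\kappa\epsilon$, stability yields
$$\|f-f'\|\le R(f,4\kappa^2\epsilon')+R(f',4\kappa^2\epsilon')+4\kappa(A+1)\epsilon.$$
By (\ref{eq:equiv}) and $\epsilon'\le\epsilon$, the bound
$$\wt R(p_f,\epsilon)=\kappa\big\{R(f,4\kappa^2\epsilon)+4\kappa(A+1)\epsilon\big\}$$
therefore satisfies the two-point condition at level $\lambda$ in the reduced experiment. It is $\kappa^2A$-stable.

Compute the estimators for the known proportions $\epsilon_j$ from $n$ original observations, and truncate them to $[-1,1]$, which does not increase their errors. They are valid candidates for $\wt R$. Theorem \ref{thm:upper} with $N=\lceil9216\kappa^4n\rceil$, followed by (\ref{eq:equiv}), completes the proof.
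\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:series}]
Let $n_0=\lfloor n/C\rfloor$, with $C$ from Theorem \ref{thm:reg}. Suppose for now that the proportion is a known $\eta$, and truncate all responses to $[-2,2]$. Define $g_j\in V_j$ by $\langle g_j,g\rangle=n_0^{-1}\sum_{i\le n_0}Y_ig(X_i)$ for all $g\in V_j$.

Split this sum according to whether an observation is clean. The clean part has mean $(1-\eta)$ times the projection of $f$. The norm of its centered version is the supremum of an empirical process over the unit ball of $V_j$. This supremum has mean at most $2\sqrt{\dim V_j/n_0}$, and the summands have variance at most $4$ and are bounded by $2\Lambda_j$. By Talagrand's inequality \cite{bousquet}, it exceeds twice its mean by more than a constant times $\sqrt{x/n_0}+\Lambda_jx/n_0$ with probability at most $e^{-x}$. By Bernstein's inequality, the fraction of outliers is at most $2\eta+2x/n_0$ with probability at least $1-e^{-x}$. The outliers then contribute at most $2\Lambda_j$ times this fraction.

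Take $x=3\log n$. With probability at least $1-1/n$, for all $j$,
$$\|g_j-f\|_2\le\dist_2(f,V_j)+S_j,\qquad S_j=C'\left\{\sqrt{\frac{\dim V_j+\log n}{n}}+\Lambda_j(\eta+\lambda_n)\right\}.$$
By Lemma \ref{lem:select}, the $5$-stable bound $5\min_j\{\dist_2(f,V_j)+S_j\}$ is $(n_0,1/n)$-attainable. Apply Theorem \ref{thm:reg} with $J=\lceil\log_2n\rceil$. The additive term is absorbed because $\Lambda_j\ge1$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:den} and Corollary \ref{cor:power}}

In this subsection, constants may depend on $(d,\beta_-,\beta_+,L_0)$, and distances are taken in the supremum norm. We need three lemmas. The first treats a known proportion.

\begin{lemma}\label{lem:known}
For some constant $C$, the following bound is $(\lfloor n/2\rfloor,1/n)$-attainable on $\cP$:
$$C\inf_{\beta}\left\{\dist(p,\cP_\beta)+\lambda_n^{\frac{\beta}{2\beta+d}}+\epsilon^{\frac{\beta}{\beta+d}}\right\}.$$
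\end{lemma}

\begin{proof}
For $h=2^{-j}$ with $h^d\ge\lambda_n$, let $V_j$ be the space of piecewise polynomials of degree at most $\lceil\beta_+\rceil$ on the dyadic cubes of side $h$. The $L_2$ projection onto $V_j$ is bounded in the supremum norm uniformly in $j$. Let $g_j$ be the empirical projection. Each of its coefficients is $h^{-d}$ times the sample mean of a bounded function supported on one cube.

Apply Bernstein's inequality to the clean observations and to the number of outliers, with a union bound over the $O(n)$ coefficients. With probability at least $1-1/n$, for all $j$,
$$\|g_j-p\|_\infty\le C\dist(p,V_j)+S_j,\qquad S_j=C\big(\sqrt{\lambda_nh^{-d}}+\epsilon h^{-d}\big).$$
Here we used $\lambda_nh^{-d}\le\sqrt{\lambda_nh^{-d}}$. Select $j$ by Lemma \ref{lem:select}. For each $\beta$, we have $\dist(p,V_j)\le\dist(p,\cP_\beta)+L_0h^\beta$, and we may compare with $h\asymp\lambda_n^{1/(2\beta+d)}\vee\epsilon^{1/(\beta+d)}$. Finally, move to a point of $\cP$ that is closest up to $1/n$.
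\end{proof}

The second lemma bounds the distance between confusable densities.

\begin{lemma}\label{lem:cross}
Let $p,p'\in\cP$, and let $(p,\epsilon)$ and $(p',\epsilon')$ be $\lambda$-confusable, where $\epsilon'\le\epsilon$ and $\lambda\lesssim\lambda_n$. For any $b\in[\beta_-,\beta_+]$,
$$\|p-p'\|_\infty\lesssim\dist(p,\cP_b)+\dist(p',\cP_b)+\lambda_n^{\frac{b}{2b+d}}+(\epsilon')^{\frac{b}{b+d}}+W_n(b,\epsilon).$$
\end{lemma}

\begin{proof}
Let $u=p'-p$ and $t=\|u\|_\infty\le2$, and let $c_0>0$ be a small constant. We may assume that the two distances on the right add up to less than $c_0t$. Choose $h\le1$ with $h^b\asymp t$ and $2L_0h^b\le c_0t$, and choose a cube $Q$ of side $h$ on which the essential supremum of $|u|$ is $t$. On $Q$, the function $u$ is within $2c_0t$ of a polynomial of bounded degree. For such polynomials, the supremum and the average absolute value over a cube are equivalent. Hence, if $c_0$ is small enough,
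\begin{equation}\label{eq:mass}
\int_Q|u|\gtrsim th^d\asymp h^{b+d}.
\end{equation}

Apply Lemma \ref{lem:foot} in both directions, and use the Cauchy--Schwarz inequality. This gives $\int_Q|u|\lesssim\epsilon+\sqrt{\lambda_nh^d}$. Comparison with (\ref{eq:mass}) shows that
\begin{equation}\label{eq:first}
t\lesssim\epsilon^{\frac{b}{b+d}}+\lambda_n^{\frac{b}{2b+d}}.
\end{equation}

Next, take $I\in\mathcal I$ with $|I|=k$. Let $T\supset Q$ be the slab obtained by freeing the coordinates outside $I$. It has volume $h^k$, and $\int_Tu=0$ because the two marginals agree. Using Lemma \ref{lem:foot} in one direction only, we get
$$\int_Q|u|\le\int_T|u|=2\int_T(p-p')_+\lesssim\epsilon h^k+\epsilon'+\sqrt{\lambda_nh^k}.$$
By (\ref{eq:mass}), one of the three terms on the right is at least a constant times $h^{b+d}$. Therefore
\begin{equation}\label{eq:second}
t\lesssim\epsilon^{\frac{b}{b+m}}+(\epsilon')^{\frac{b}{b+d}}+\lambda_n^{\frac{b}{2b+d+m}}.
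\end{equation}
Take the smaller of (\ref{eq:first}) and (\ref{eq:second}).
\end{proof}

The third lemma constructs the hard pairs. The marginals are corrected by Hoeffding's decomposition \cite{hoeffding}. Let $x_0$ be the center of the cube.

\begin{lemma}\label{lem:bump}
There is a constant $h_0>0$ such that, for all $\beta\in[\beta_-,\beta_+]$ and $0<h\le h_0$, some density $p_h=1+B-E\in\cP_\beta$ satisfies $p_h\ge1/2$, $B\ge0$, $p_h(x_0)-1\gtrsim h^\beta$, and
$$\int B=\int E,\qquad\|B\|_1+\|E\|_1\lesssim h^{\beta+d},\qquad\|p_h-1\|_2^2\lesssim h^{2\beta+d},$$
$$\|E\|_\infty\lesssim h^{\beta+m},\qquad\|E\|_2^2\lesssim h^{2\beta+d+m}.$$
\end{lemma}

\begin{proof}
Fix a smooth function $0\le\psi\le1$ supported on $[-1/2,1/2]$ with $\psi(0)=1$. Put $\psi_h(y)=\psi((y-1/2)/h)$ and $\gamma=\int\psi_h\le h$. For a small constant $a>0$, expand
$$B(x):=ah^\beta\prod_{i=1}^d\psi_h(x_i)=\sum_{U\subset[d]}B_U(x),\qquad B_U(x)=ah^\beta\gamma^{d-|U|}\prod_{i\in U}(\psi_h(x_i)-\gamma),$$
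and let $E=\sum_{|U|\le k}B_U$. If $|U|>k$ and $I\in\mathcal I$, then $U$ contains a coordinate outside $I$, and $B_U$ integrates to zero over that coordinate. Thus $B-E$ has zero $I$-marginal for every $I\in\mathcal I$, and in particular it has integral zero.

The stated norm bounds follow from
$$\|B_U\|_1\le2^dah^{\beta+d},\qquad\|B_U\|_2\le ah^{\beta+d-|U|/2},\qquad\|B_U\|_\infty\le ah^{\beta+d-|U|}.$$
Since $m\ge1$, we have $p_h(x_0)-1\ge ah^\beta/2$ for small $h_0$. The derivatives of $B-E$ of order $j\le\lceil\beta_+\rceil+1$ are $O(ah^{\beta-j})$. Approximate $p_h$ by the constant $1$ on cubes of side at least $h$, and by a Taylor polynomial on smaller cubes. This shows that $p_h\in\Sigma(\beta,L_0)$ when $a$ is small. Small $a$ also ensures $1/2\le p_h\le2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:den}]
It suffices to prove necessity for the pointwise loss and sufficiency for the supremum loss.

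\emph{Necessity.} We use Lemma \ref{lem:twopoint} with $\delta=2/n$, for which $\lambda\asymp\lambda_n$. The uniform density belongs to every $\cP_\beta$. In each case below, $h$ is a sufficiently small constant times the stated quantity, and we compare the uniform density with $p_h$. Their values at $x_0$ differ by at least a constant times $h^\beta$.
\begin{itemize}
\item For $h\asymp\lambda_n^{1/(2\beta+d)}$, we have $H^2(1,p_h)\le\lambda$. For $h\asymp\epsilon^{1/(\beta+d)}$, we have $\TV(1,p_h)\le\epsilon$. In both cases $(1,\epsilon)$ and $(p_h,\epsilon)$ are $\lambda$-confusable. This proves (\ref{eq:N1}).
\item For $h\asymp\epsilon^{1/(\beta+m)}$, we have $p_h\ge1-\|E\|_\infty\ge1-\epsilon$. So $p_h$ itself belongs to $\cM(\epsilon,1)$.
\item For $h\asymp\epsilon^{1/(\beta+d)}\wedge\lambda_n^{1/(2\beta+d+m)}$, the density $\bar p=1+B-\int B$ is at least $1-\epsilon$, so it belongs to $\cM(\epsilon,1)$. Moreover, $H^2(\bar p,p_h)\le2\|E-\int E\|_2^2\le\lambda$.
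\end{itemize}
In the last two cases, $(p_h,0)$ and $(1,\epsilon)$ are $\lambda$-confusable. Since $p_h\in\cP_\beta$ and $1\in\cP_{\beta'}$, we conclude that
$$\rho(\beta,0)+\rho(\beta',\epsilon)\gtrsim\epsilon^{\frac{\beta}{\beta+m}}\vee\left(\epsilon^{\frac{\beta}{\beta+d}}\wedge\lambda_n^{\frac{\beta}{2\beta+d+m}}\right)\asymp W_n(\beta,\epsilon).$$
The last step uses $\epsilon^{\beta/(\beta+m)}\le\epsilon^{\beta/(\beta+d)}$.

\emph{Sufficiency.} Choose $J\asymp\log n$ with $2^{-J\beta_-/(\beta_-+d)}\le\lambda_n$. Define
$$\wt\rho(\beta,\epsilon)=\rho(\beta,\wt\epsilon),\qquad\wt\epsilon=(\epsilon-2^{-J})_+/2.$$
For every exponent $a\in[\beta_-/(\beta_-+d),1]$, we have $\epsilon^a\le2\wt\epsilon^{\,a}+\lambda_n$. Also $\rho\ge c\lambda_n$. Hence $\wt\rho$ satisfies (\ref{eq:N1}) and (\ref{eq:N2}) with a smaller constant. For a large constant $C_1$, put
$$R(p,\epsilon)=C_1\inf_\beta\{\dist(p,\cP_\beta)+\wt\rho(\beta,\epsilon)\}.$$
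This bound is $C_1$-stable. By (\ref{eq:N1}) and Lemma \ref{lem:known}, it is $(\lfloor n/2\rfloor,1/n)$-attainable.

Let $N=\lceil n/2\rceil$ and $\lambda=8\log(Jn)/N\asymp\lambda_n$. We check the two-point condition at level $\lambda$. Let $(p,\epsilon)$ and $(p',\epsilon')$ be $\lambda$-confusable with $\epsilon'\le\epsilon$. Take any indices $\beta$ for $p$ and $\beta'$ for $p'$, and apply Lemma \ref{lem:cross} with $b=\beta\wedge\beta'$. The classes are nested, so the two distances in that lemma are at most $\dist(p,\cP_\beta)$ and $\dist(p',\cP_{\beta'})$.

If $\beta\le\beta'$, the remaining three terms are $O(\wt\rho(\beta,\epsilon))$ by (\ref{eq:N1}). If $\beta'<\beta$, the first two of them are $O(\wt\rho(\beta',\epsilon'))$ by (\ref{eq:N1}), and (\ref{eq:N2}) gives
$$W_n(\beta',\epsilon)\lesssim\wt\rho(\beta',0)+\wt\rho(\beta,\epsilon)\le\wt\rho(\beta',\epsilon')+\wt\rho(\beta,\epsilon).$$
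Taking infima over $\beta$ and $\beta'$ proves (\ref{eq:T}) when $C_1$ is large.

Now apply Theorem \ref{thm:upper} with $\delta=1/n$. For $p\in\cP_\beta$, with probability at least $1-2/n$, the error is at most
$$21(C_1+1)C_1\,\wt\rho(\beta,2\epsilon\vee2^{-J})\le21(C_1+1)C_1\,\rho(\beta,\epsilon).$$
This is (\ref{eq:achieve}).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:power}]
Suppose that the three requirements hold. The first two imply (\ref{eq:N1}). Fix $\beta<\beta'$. If $r_2(\beta')\le\beta/(\beta+d)$, then $\rho(\beta',\epsilon)\ge\epsilon^{\beta/(\beta+d)}\ge W_n(\beta,\epsilon)$. Otherwise, the second and third requirements give
$$\rho(\beta,0)+\rho(\beta',\epsilon)\ge\lambda_n^{\frac{\beta}{2\beta+d+m}}+\epsilon^{\frac{\beta}{\beta+m}}\ge W_n(\beta,\epsilon).$$
So (\ref{eq:N2}) holds, and Theorem \ref{thm:den} applies.

Conversely, suppose that (\ref{eq:N1}) and (\ref{eq:N2}) hold for all large $n$ with a fixed constant. Setting $\epsilon=0$ in (\ref{eq:N1}) gives the first requirement. For the second, let $n\to\infty$ and then $\epsilon\to0$, both in (\ref{eq:N1}) and in (\ref{eq:N2}) with $\beta=\beta_-$. For the third, choose $\epsilon$ so that $\epsilon^{\beta/(\beta+d)}=\lambda_n^{\beta/(2\beta+d+m)}$. This common value equals $W_n(\beta,\epsilon)$, and $\epsilon^{r_2(\beta')}$ is of smaller order. Hence (\ref{eq:N2}) forces
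$$\lambda_n^{r_1(\beta)}+\lambda_n^{r_1(\beta')}\gtrsim\lambda_n^{\frac{\beta}{2\beta+d+m}},$$
which is the third requirement.
\end{proof}

\end{document}
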